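\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\begin{center}
{\large\bf Honest Confidence Intervals for a Quantile with Missing Response\\[2pt]
and Unknown Sparsity: The Role of the Error Density}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
We study confidence intervals for a marginal quantile when the response is missing at random and follows a high-dimensional linear model with independent errors. The covariates are sub-Gaussian and well conditioned, the selection probability is arbitrary apart from a lower bound, and the constants in these conditions are known. For normal errors of unknown variance, an interval that is valid up to sparsity $\bar s$ cannot be of shorter order when the true sparsity $s$ is small. We show that this conclusion depends on the error density. Let $a=(s\log p/n)^{1/2}$ and $\bar a=(\bar s\log p/n)^{1/2}\to0$. If $p\ge\bar s^{2+\zeta}$ for some $\zeta>0$, the optimal length is of order $n^{-1/2}+\bar a\min\{\bar a,a+\rho\}$. Here $\rho=n^{-1/4}$ for a known smooth error density, and also for a smooth non-normal density known up to scale. For Laplace errors $\rho=n^{-1/3}$, so root-$n$ length is attainable exactly when $\bar s\log p\lesssim n^{2/3}$ and $s\bar s\log^2p\lesssim n$. If projections of the covariates have bounded densities, this length is attained without knowing the error density, by an interval that is valid over a nonparametric class of densities. The same results hold for a regression coefficient.
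\end{quotation}

\section{Introduction}

Inference on a marginal quantile with missing responses usually involves a model for the selection probability; see Firpo (2007) and, in high dimensions, Belloni et al.\ (2017). Balancing weights can replace that model. For the mean, Athey, Imbens and Wager (2018) obtained root-$n$ inference from a linear outcome model with $o(\sqrt n/\log p)$ nonzero coefficients. Liu, Wang and Wang (2023) allowed either of the two nuisance models to be the sparse one.

Su and Wang (2020) brought this approach to quantiles. They take the conditional density of the response to be known up to a linear index, and they leave the selection probability unspecified. Their estimator is asymptotically normal if the coefficient vector and a dual vector are $s$-sparse with $s^4\log p=o(\sqrt n)$. They also observe that it performs well in simulations that violate this condition.

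Once the selection model is dropped, coverage rests on a sparsity level that the analyst does not know. One would like an interval that is \emph{honest}, in that it covers at every sparsity up to a generous bound $\bar s$, and that is short when the true sparsity $s$ is small. Two results suggest that no such interval exists. Robins and Ritov (1997) showed that honest intervals for a mean cannot shrink uniformly when the outcome and selection models are both unrestricted. Cai and Guo (2017) showed that an honest interval for a regression coefficient has length at least of order $n^{-1/2}+\bar s\log p/n$ even at much sparser parameters. Their errors are normal, their error variance and design covariance are unknown, and $p\ge\bar s^{2+\zeta}$. In that setting a root-$n$ interval requires one to \emph{assume} that $\bar s\log p\lesssim\sqrt n$.

We show that the answer is governed by the error density. We use the location form of the model of Su and Wang (2020), as in their numerical work, with sub-Gaussian covariates and a selection probability bounded below. Put
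\begin{equation}\label{ell}
\ell_n(\rho)=n^{-1/2}+\bar a\min\{\bar a,\ a+\rho\},
\end{equation}
where $a=a(s)$, $\bar a=a(\bar s)$ and $a(k)=\min\{1,(k\log p/n)^{1/2}\}$. Suppose that $p\ge\bar s^{2+\zeta}$ and $\bar s\log p=o(n)$. Under the conditions of Section 3, the optimal length is of order $\ell_n(\rho)$, with $\rho$ as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Knowledge of the error density & True density & $\rho$\\
\midrule
Known & smooth (normal, logistic) & $n^{-1/4}$\\
Known & of smoothness index $\nu\in(2,4)$ & $n^{-1/\nu}$\\
Known up to scale & smooth and not normal & $n^{-1/4}$\\
Unknown & Laplace & $n^{-1/3}$\\
Known up to scale, or unknown & normal & $1$\\
\bottomrule
\end{tabular}
\end{center}

Here ``unknown'' refers to a class of densities whose derivatives have bounded variation, and it requires covariates whose projections have bounded densities. The last row is the phenomenon found by Cai and Guo. In the other rows, adaptation is possible. With Laplace errors, a root-$n$ interval can be honest up to $\bar s\log p\asymp n^{2/3}$, although no estimator is root-$n$ consistent over that whole class. With a known density, we also obtain intervals that cover for every regression function and still shrink under sparse linear models.

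The argument has two parts. The bias of a balancing estimator is at most of order $\bar a$ times the error of the pilot regression. That error can in turn be bounded from the data, because it blurs the density of the residuals. Blurring a normal density can be mistaken for a change of scale, whereas blurring a kink is visible at width $n^{-1/3}$.

Several ingredients come from earlier work. The weights follow Zubizarreta (2015), Athey et al.\ (2018) and Su and Wang (2020). With known variance, residuals bound a prediction error to within $n^{-1/4}$; see Li (1989), Nickl and van de Geer (2013) and Cai and Guo (2018). Non-normality as a source of identification goes back to Reiers{\o}l (1950). Butucea and Matias (2005) used the roughness of a density to identify a noise level in deconvolution, and Mackey, Syrgkanis and Zadik (2018) used non-normal treatment residuals to improve point estimation. Our lower bounds use the second moment method, as in Ingster, Tsybakov and Verzelen (2010) and Cai and Guo (2017). Xie and Huang (2026) study tests for functionals with general loadings, and Ma et al.\ (2026) study a different adaptation problem with missing data. To our knowledge, the rate \eqref{ell} with $\rho\to0$ and the resulting honest root-$n$ intervals are new.

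Section 2 constructs the interval, and Section 3 gives the conditions and the main results. Section 4 treats regression coefficients and densities with jumps. All proofs are in the Appendix.

\section{Methodology}

We write $c$ and $C$ for positive constants that do not depend on $n,p,s,\bar s$. The relation $x\lesssim y$ means $x\le Cy$, and $x\asymp y$ means $x\lesssim y\lesssim x$. Let $x_+=\max(x,0)$.

We observe $n$ independent copies of $(X,\delta,\delta Y)$, where $X=(1,W^\top)^\top\in\mathbb R^p$ and $\delta=1$ if $Y$ is observed. The model is
\begin{equation}\label{model}
Y=m(X)+\varepsilon,\qquad \varepsilon\text{ independent of }(X,\delta).
\end{equation}
Thus $Y$ is missing at random, with selection probability $\pi(x)=P(\delta=1\mid X=x)$. Let $F$ be the distribution function of $Y$, and let $q_0$ be its $\tau$-quantile. Both $\tau\in(0,1)$ and the error level $\alpha\in(0,1/4)$ are fixed.

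Split the sample into halves, with empirical means $\PP_1$ and $\PP_2$. The construction uses $\bar s$ and the constants $\pi_0,K$ of Section 3, but not $s$. The constants $C_1,\dots,C_5$ are taken sufficiently large, in that order. They depend only on $\alpha,\pi_0,K$ and on what is known about the error density.

\medskip\noindent{\bf Step 1.} With $\lambda=C_1(\log p/n)^{1/2}$, compute the pilot
\[
\hat\beta\in\argmin_{\|b\|_2\le K}\ \PP_1[\delta(Y-X^\top b)^2]+\lambda\|b\|_1 .
\]
Put $\hat m=X^\top\hat\beta$ and $e=Y-\hat m$.

\medskip\noindent{\bf Step 2.} For weights $w$ on the second half, define the imbalances
\[
M_j(w)=\max_t\big|\PP_2[(1-\delta w)X_j\,I\{\hat m\le t\}]\big|,\qquad j=1,\dots,p.
\]
Let $\hat w$ solve the linear program
\begin{equation}\label{lp}
\min_w\ \max_jM_j(w)\quad\text{s.t.}\quad M_1(w)\le C_2n^{-1/2},\quad 0\le w_i\le1/\pi_0 .
\end{equation}
Ties are broken by a fixed rule, and $\hat w=0$ if the program is infeasible. Put $\hat F(q)=\PP_2[\delta\hat w\,I\{Y\le q\}]$.

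\medskip\noindent{\bf Step 3.} Compute an upper confidence bound $U$ for the pilot error
\[
r=E\big[\min\{|m(X)-X^\top\hat\beta|,1\}\mid\hat\beta\big],
\]
where $X$ is a new observation. Three versions of $U$ are given below.

\medskip\noindent{\bf Step 4.} Report
\begin{equation}\label{ci}
\mathrm{CI}=\{q:|\hat F(q)-\tau|\le D\},\qquad D=C_5\{n^{-1/2}+\bar a\min(\bar a,U)\}.
\end{equation}
This set is an interval because $\hat F$ is nondecreasing.

\medskip\noindent{\bf (U1) Known density.} Let $\varphi$ be its characteristic function and fix $\omega_0>0$. Put $\Omega_0=[-\omega_0,\omega_0]$ and $\Omega_j=\{2^{j-1}\omega_0<|\omega|\le2^j\omega_0\}$ for $j\ge1$. Define the real functions
\[
\psi_j(y)=1-\frac{\int_{\Omega_j}\exp(\mathrm i\omega y)\,\overline{\varphi(\omega)}\,d\omega}{\int_{\Omega_j}|\varphi(\omega)|^2d\omega}.
\]
In general we use
\begin{equation}\label{u1a}
U=C_4\big\{(\PP_2[\delta\psi_0(e)])_+^{1/2}+n^{-1/4}\big\}.
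\end{equation}
If the density has index $\nu<4$, we take $\omega_0$ from \eqref{rough} below, put $J=\lceil\nu^{-1}\log_2n\rceil$, and use
\begin{equation}\label{u1b}
U=C_4\Big\{\Big(\sum_{j=0}^J2^{-j}\,\PP_2[\delta\psi_j(e)]\Big)_++n^{-1/\nu}\Big\}.
\end{equation}

\medskip\noindent{\bf (U2) Density known up to scale.} Let $\varepsilon'$ have the standardized error law. If this law is normal, put $U=1$. Otherwise the characterization of Stein (1972) gives a smooth, compactly supported $g$ with $E[g''(\varepsilon')-\varepsilon'g'(\varepsilon')]\ne0$. Let $\bar e$ and $\hat\sigma^2$ be the mean and variance of the observed residuals in the second half. Use
\[
U=C_4\{|H|^{1/2}+|\bar e|+n^{-1/4}\},\qquad
H=\frac{\PP_2[\delta\,g((e-\bar e)/\hat\sigma)]}{\PP_2[\delta]}-Eg(\varepsilon').
\]

\medskip\noindent{\bf (U3) Unknown density.} Fix a smooth function $\kappa$ with values in $[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Consider all pairs $(y,b)$ with $b\in\{1,1/2,1/4,\dots\}$, $b\ge C_3n^{-1/3}$ and $y\in(b/4)\mathbb Z$. The statistic
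\[
S(y,b)=b^{-2}\,\PP_2\big[\delta\,\kappa''((e-y)/b)\big]
\]
estimates the change of slope of the residual density near $y$. A \emph{parent} of $(y,b)$ is a pair $(y',2b)$ with $|y'-y|\le b$. Put $\eta=\pi_0/(8K)$. Going from large $b$ to small, \emph{flag} $(y,b)$ if $|S(y,b)|\ge2\eta$ and either $b\ge n^{-1/5}$ or one of its parents is flagged. Let $\hat b$ be the smallest flagged bandwidth, with $\hat b=1$ if there is none. Use
\[
U=C_4\{\hat b+|\PP_2[\delta e]|\}.
\]
The requirement of a flagged parent avoids a logarithmic cost for searching over $y$.

\section{Asymptotic Properties}

Fix $\pi_0\in(0,1)$ and $K\ge10$. We use the following conditions.
\begin{itemize}
\item[(A.1)] $\pi(x)\ge\pi_0$ for all $x$.
\item[(A.2)] (i) $E\exp\{(v^\top X)^2/K^2\}\le2$ and $E(v^\top X)^2\ge K^{-2}$ for every unit vector $v$.

(ii) $m(x)=x^\top\beta$ with $\|\beta\|_2\le K$.
\item[(A.3)] The error density has mean zero. Its variance, Lipschitz constant and total variation are at most $K$.
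\item[(A.4)] (i) The derivative of the error density has total variation at most $K$.

(ii) For every unit vector $v$, the variable $v^\top W$ has a density bounded by $K$.
\end{itemize}

Fix an everywhere positive density $f$ that satisfies (A.3) and does not vary with $n$. Lengths will be evaluated at this density. For $j=1,2,3$, let $\cP_j(k)$ consist of the laws \eqref{model} that satisfy (A.1)--(A.3), have $\|\beta\|_0\le k$, and obey the following.
\begin{itemize}
\item[] \emph{Model 1.} The error density is $f$.
\item[] \emph{Model 2.} The error density is $\sigma^{-1}f(\cdot/\sigma)$ for some $\sigma\in[1/2,2]$.
\item[] \emph{Model 3.} Condition (A.4) holds, and the error density is otherwise unknown.
\end{itemize}
In Model 2, $f$ has variance one and a finite fourth moment. In Model 3, $f$ satisfies (A.4)(i). In both, $K$ is large enough for the conditions to hold for the rescalings of $f$ with $\sigma\in[1/2,2]$.

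In Model 1 we also allow $k=\infty$, with $a(\infty)=1$. The class $\cP_1(\infty)$ omits (A.2), so its regression function and covariate law are arbitrary.

Let $\cP_j^f(s)$ be the part of $\cP_j(s)$ with error density $f$. The optimal length $L_j(s,\bar s)$ is the infimum of the numbers $l$ for which some interval $\mathcal I$ satisfies
\[
\inf_{P\in\cP_j(\bar s)}P(q_0\in\mathcal I)\ge1-\alpha
\qquad\text{and}\qquad
\inf_{P\in\cP_j^f(s)}P(|\mathcal I|\le l)\ge1-\alpha .
\]

Let $f_\theta$ be the convolution of $f$ with $N(0,\theta^2)$. We say that $f$ has \emph{index} $\nu\in(2,4]$ if, for all $t$ and all small $\theta>0$,
\begin{equation}\label{smooth}
\int\frac{\{f(y-t)-f(y)\}^2}{f(y)}dy\le Ct^2\exp(Ct^2),\qquad
\int(\sqrt{f_\theta}-\sqrt f)^2\le C\theta^\nu,
\end{equation}
and if, when $\nu<4$,
\begin{equation}\label{rough}
\int_\omega^{2\omega}|\varphi|^2\ge c\,\omega^{-\nu}\qquad\text{for all }\omega\ge\omega_0 .
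\end{equation}
By a \emph{smooth} error density we mean one of index 4. We say that $f$ has a \emph{kink} if $f'$ has a jump of size at least $1/K$ at some point. The location of that point need not be known.

\begin{remark}
The first bound in \eqref{smooth} implies finite Fisher information. The normal and logistic densities have index 4, by Taylor expansion.

The standard Laplace density has a kink and index 3. Indeed, $\varphi(\omega)=(1+\omega^2)^{-1}$, and $f''$ equals $f$ minus a unit mass at zero. The heat equation then gives $|f_\theta-f|(y)\lesssim\theta^2f(y)+\theta\exp\{-y^2/(2\theta^2)\}$.

Every $\nu\in(2,4)$ occurs. Multiply the logistic density by $1+c\sum_{j\ge1}2^{-j\nu/2}\cos(2^jy)$, with $c$ small, and normalize. This factor is H\"older of order $\nu/2$, so $|f_\theta-f|\lesssim\theta^{\nu/2}f$. Moreover $\varphi\gtrsim2^{-j\nu/2}$ within unit distance of $2^j$.
\end{remark}

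Throughout, $1\le s\le\bar s$, $p\to\infty$, $s\log p=o(n)$, and $n$ is sufficiently large. In Models 2 and 3 we also require $\bar s\log p=o(n)$.

\begin{theorem}\label{upper}
In Model $j$, use the interval \eqref{ci} with the bound {\rm(U$j$)}. It covers $q_0$ with probability at least $1-\alpha$ under every law in $\cP_j(\bar s)$. Under every law in $\cP_j^f(s)$, its length is at most $C\ell_n(\rho)$ with probability at least $1-\alpha$, where:
\begin{enumerate}
\item[(i)] in Model 1, $\rho=n^{-1/\nu}$ if $f$ has index $\nu<4$, and $\rho=n^{-1/4}$ otherwise;
\item[(ii)] in Model 2, $\rho=n^{-1/4}$ if $f$ is not normal, and $\rho=1$ otherwise;
\item[(iii)] in Model 3, $\rho=n^{-1/3}$ if $f$ has a kink, and $\rho=1$ otherwise.
\end{enumerate}
\end{theorem}

In Model 3 the interval does not depend on $f$. In all three models, the proof shows that $\hat F\pm D$ is an honest band for the whole distribution function. The next theorem shows that the lengths cannot be improved.

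\begin{theorem}\label{lower}
Suppose that $p\ge\min(\bar s,n)^{2+\zeta}$ for a fixed $\zeta>0$. When $\bar s=\infty$, it suffices that $p\ge s^{2+\zeta}$.
\begin{enumerate}
\item[(i)] If $f$ has index $\nu$, then $L_j(s,\bar s)\gtrsim\ell_n(n^{-1/\nu})$ for $j=1,2,3$.
\item[(ii)] If $f$ is normal, then $L_j(s,\bar s)\gtrsim n^{-1/2}+\bar a^2$ for $j=2,3$.
\end{enumerate}
\end{theorem}

Part (ii) is the analogue for quantiles of the bound of Cai and Guo (2017). Write $R(k)=n^{-1/2}+a(k)^2$ for the length attainable when the sparsity is known to be at most $k$.

\begin{corollary}\label{cor}
Let $p$ satisfy the condition of Theorem \ref{lower}.
\begin{enumerate}
\item[(i)] If $f$ has index 4, then $L_1(s,\bar s)\asymp\{R(s)R(\bar s)\}^{1/2}$. The same holds for $L_2$ unless $f$ is normal, in which case $L_2(s,\bar s)\asymp R(\bar s)$.
\item[(ii)] If $f$ has index $\nu$, then $L_1(s,\bar s)\asymp\ell_n(n^{-1/\nu})$. This is of order $n^{-1/2}$ if and only if
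\[
\bar s\log p\lesssim n^{2/\nu}\qquad\text{and}\qquad s\bar s\log^2p\lesssim n .
\]
\item[(iii)] If $f$ satisfies {\rm(A.4)(i)} and has a kink and index 3, then $L_3(s,\bar s)\asymp L_1(s,\bar s)\asymp\ell_n(n^{-1/3})$.
\end{enumerate}
\end{corollary}

For example, let $s\log p\asymp n^{1/3}$ and $\bar s\log p\asymp n^{2/3}$. The optimal length is of order $n^{-1/3}$ for normal errors of unknown variance, and $n^{-5/12}$ if the variance is known. For Laplace errors it is of order $n^{-1/2}$, even in Model 3, where the analyst is not told that the errors are Laplace.

Taking $\bar s=\infty$ gives $L_1(s,\infty)\asymp(s\log p/n)^{1/2}+n^{-1/\nu}$. This is the price of coverage with no model for either the regression function or the selection probability.

\begin{remark}
These results concern the order of the length. The interval is conservative, it needs $\pi_0$ and $K$, and we have not optimized its constants or studied it numerically. The proofs use the independence in \eqref{model} and do not cover general single index densities. We make no optimality claim when $p$ violates the condition of Theorem \ref{lower}.
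\end{remark}

\section{Regression Coefficients and Densities with Jumps}

The bounds (U1)--(U3) do not involve the quantile. They therefore also apply to the problem studied by Cai and Guo (2017).

\begin{theorem}\label{coef}
Let $\bar s\ge2$ and $\bar s\log p=o(n)$. Then Theorems \ref{upper} and \ref{lower} hold with the coefficient $\beta_2$ in place of $q_0$, and with the interval $\tilde\beta_2\pm D$ in place of \eqref{ci}. Here $\tilde\beta_2$ is the debiased estimator \eqref{jm}. The lower bounds hold even if $W$ is Gaussian and no response is missing.
\end{theorem}

A density with a jump violates (A.3), but it makes the pilot error still easier to bound. We record two upper bounds, without matching lower bounds.

\begin{theorem}\label{jump}
\begin{enumerate}
\item[(i)] Suppose that {\rm(A.1)} holds and the errors are known to be uniform on $[-1/2,1/2]$. There is a band for $F$ with coverage at least $1-\alpha$ for every regression function and every covariate law. If $m$ is linear and $s$-sparse, its width is at most $C\{n^{-1/2}+s\log(pn)/n\}$ with probability at least $1-\alpha$.
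\item[(ii)] Suppose that {\rm(A.2)} holds, $W$ is Gaussian, no response is missing, and $\bar s\log p=o(n)$. There is an interval for $\beta_2$ with coverage at least $1-\alpha$ for all $\|\beta\|_0\le\bar s$ and all error laws with mean zero and variance at most $K$. If $\|\beta\|_0\le s$ and the errors satisfy $|\varphi(\omega)|\ge c/\omega$ for $\omega\ge1$, its length is at most
\[
C\{n^{-1/2}+(s\bar s)^{1/2}\log^{3/2}(pn)/n\}
\]
with probability at least $1-\alpha$.
\end{enumerate}
\end{theorem}

Part (i) uses a subset search for the pilot. Part (ii) uses convex programs and applies, for instance, to centered exponential errors. For bounded $s$ it gives root-$n$ length up to $\bar s\asymp n/\log^3(pn)$.

\appendix
\section*{Appendix. Proof of Main Results}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

An inequality holds \emph{with high probability} (w.h.p.) if its failure probability can be made smaller than any fixed fraction of $\alpha$ by enlarging its constants, uniformly over the class and for large $n$. Each proof uses a bounded number of such inequalities.

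Put $T=m(X)-\hat m$, so that $e=\varepsilon+T$. Expectations involving $T$ are conditional on the first half of the sample. Under (A.2), put $\Delta=\beta-\hat\beta$, so that $T=X^\top\Delta$ and $\|\Delta\|_2\le2K$. Condition (A.2)(i) and the Paley--Zygmund inequality give
\begin{equation}\label{equiv}
r\asymp(ET^2)^{1/2}\asymp\|\Delta\|_2 .
\end{equation}

\subsection*{Proof of Theorem \ref{upper}}

We bound the pilot error, then the error of $\hat F$ in terms of the pilot error, and then show that $U$ tracks the pilot error.

\begin{lemma}\label{pilot}
Assume {\rm(A.1)}, {\rm(A.2)} and $\|\beta\|_0\le k$, and let the errors have mean zero and variance at most $K$. Then w.h.p.\ $\|\Delta\|_1\le4\sqrt k\|\Delta\|_2$ and $\|\Delta\|_2\lesssim a(k)$.
\end{lemma}

\begin{proof}
Write $\PP_1[\delta X_j\varepsilon]=\PP_1[(\delta X_j-E\delta X_j)\varepsilon]+E(\delta X_j)\PP_1[\varepsilon]$. Given the errors, the first term is sub-Gaussian with variance proxy $C\PP_1[\varepsilon^2]/n$. A union bound and Markov's inequality give $\|\PP_1[\delta X\varepsilon]\|_\infty\le\lambda/4$ w.h.p.

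Let $A$ be the support of $\beta$. Since $\beta$ is feasible in Step 1, on this event
\[
\PP_1[\delta(X^\top\Delta)^2]\le\tfrac32\lambda\|\Delta_A\|_1-\tfrac12\lambda\|\Delta_{A^c}\|_1 .
\]
This gives the first claim. If $k\log p\ge cn$, the second follows from $\|\Delta\|_2\le2K$.

Otherwise we use the restricted eigenvalue bound of Rudelson and Zhou (2013). For independent, identically distributed sub-Gaussian rows with a well-conditioned second moment matrix, and $k\log p\le cn$, it states that w.h.p.\ the empirical second moment in direction $v$ is at least $c\|v\|_2^2$ whenever $\|v_{A^c}\|_1\le3\|v_A\|_1$. It applies to the rows $\delta X$ by (A.1) and (A.2). Hence $\|\Delta\|_2^2\lesssim\lambda\sqrt k\|\Delta\|_2$.
\end{proof}

\begin{lemma}\label{band}
Assume {\rm(A.1)} and that the error density is bounded by $K$. For any pilot computed from the first half, w.h.p.
\begin{equation}\label{band1}
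\sup_q|\hat F(q)-F(q)|\lesssim n^{-1/2}+r .
\end{equation}
On $\cP_j(\bar s)$, with the pilot of Step 1, w.h.p.
\begin{equation}\label{band2}
\sup_q|\hat F(q)-F(q)|\lesssim n^{-1/2}+\bar a\min(\bar a,r).
\end{equation}
\end{lemma}

\begin{proof}
Put $w^*=1/\pi(X)$. Condition on the pilot and the covariates, and order the units by $\hat m$. Then $M_j(w^*)$ is a maximum of partial sums of independent, centered, bounded variables. Hoeffding's maximal inequality gives, w.h.p.,
\[
M_1(w^*)\le C_2n^{-1/2},\qquad
\max_jM_j(w^*)\lesssim\Big(\max_j\PP_2[X_j^2]\,\frac{\log p}{n}\Big)^{1/2}.
\]
So \eqref{lp} is feasible. Under (A.2), Bernstein's inequality gives $\max_j\PP_2[X_j^2]\le C$ w.h.p., and therefore $\max_jM_j(\hat w)\lesssim(\log p/n)^{1/2}$.

Let $G$ be the distribution function of the errors. Then
\begin{align*}
\hat F(q)-F(q)={}&\PP_2\big[\delta\hat w\{I\{Y\le q\}-G(q-m)\}\big]+\big\{\PP_2[G(q-m)]-F(q)\big\}\\
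&-\PP_2[(1-\delta\hat w)G(q-m)].
\end{align*}
The weights are bounded and do not involve the errors of the second half. After conditional symmetrization, the supremum of the first term is a maximum of weighted Rademacher partial sums. By Doob's inequality its expectation is $O(n^{-1/2})$. The second term is the conditional expectation, given the covariates, of the empirical distribution function of all the responses minus $F$. By Jensen's inequality, its supremum also has expectation $O(n^{-1/2})$.

A continuous function $h$ of bounded variation with $h(+\infty)=0$ satisfies $h(u)=-\int I\{u\le t\}\,dh(t)$. Hence
\begin{equation}\label{bv}
|\PP_2[(1-\delta\hat w)X_jh(\hat m)]|\le\mathrm{TV}(h)\,M_j(\hat w),
\end{equation}
where $\mathrm{TV}(h)$ is the total variation. Apply this with $j=1$ and $h=G(q-\cdot)$. Since $|G(q-m)-G(q-\hat m)|\le K\min(|T|,1)$, Markov's inequality gives \eqref{band1}. This also proves \eqref{band2} when $\bar a=1$.

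Now let $\bar a<1$. By (A.3),
\[
|G(q-m)-G(q-\hat m)+G'(q-\hat m)X^\top\Delta|\le KT^2/2 .
\]
Apply \eqref{bv} also to $h=G'(q-\cdot)$ and every $j$. Uniformly in $q$, the third term is w.h.p.\ at most
\[
C\{n^{-1/2}+(\log p/n)^{1/2}\|\Delta\|_1+\|\Delta\|_2^2\}.
\]
Lemma \ref{pilot} with $k=\bar s$ and \eqref{equiv} give \eqref{band2}.
\end{proof}

\begin{lemma}\label{cert}
On $\cP_j(\bar s)$, w.h.p.\ $r\le U$. On $\cP_j^f(s)$, w.h.p.\ $U\lesssim\|\Delta\|_2+\rho$, with $\rho$ as in Theorem \ref{upper}.
\end{lemma}

\begin{proof}
(a) \emph{Model 1.} By Fubini's theorem and the symmetry of $\Omega_j$,
\[
d_j(t):=E\psi_j(\varepsilon+t)=\frac{\int_{\Omega_j}(1-\cos\omega t)|\varphi(\omega)|^2d\omega}{\int_{\Omega_j}|\varphi(\omega)|^2d\omega}\ge0 .
\]
Thus $\PP_2[\delta\psi_j(e)]$ has mean $E[\delta d_j(T)]$, which lies between $\pi_0Ed_j(T)$ and $Ed_j(T)$. Plancherel's identity gives
\begin{equation}\label{planch}
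\sup_tE\{1-\psi_j(\varepsilon+t)\}^2\le C\|f\|_\infty\Big/\int_{\Omega_j}|\varphi|^2 .
\end{equation}

The function $d_0$ is continuous, positive away from zero, and of order $t^2$ near zero. It tends to one at infinity by the Riemann--Lebesgue lemma. So $d_0(t)\asymp\min(t^2,1)$, and
\[
r^2\lesssim E[\delta d_0(T)]\lesssim ET^2 .
\]
The empirical mean has standard deviation $O(n^{-1/2})$. Both claims for \eqref{u1a} follow.

For \eqref{u1b}, note that $d_j(t)\lesssim\min(1,4^jt^2)$. If $j\ge1$ and $1\le2^j\omega_0|t|\le2$, then $|\omega t|\in[1/2,2]$ on $\Omega_j$, so $d_j(t)\ge1-\cos(1/2)$. For $j=1,\dots,J$ these ranges cover $2^{-J}\le\omega_0|t|\le1$, and $d_0$ handles larger $|t|$. Therefore
\[
c\min(|t|,1)-C2^{-J}\le\sum_{j=0}^J2^{-j}d_j(t)\le C|t| .
\]
By \eqref{rough}, \eqref{planch} and $\nu>2$, the sum in \eqref{u1b} has standard deviation at most
\[
Cn^{-1/2}\sum_{j=0}^J2^{j(\nu/2-1)}\lesssim n^{-1/\nu}.
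\]
Since $2^{-J}\le n^{-1/\nu}$, Chebyshev's inequality proves both claims.

\medskip
(b) \emph{Model 2.} The normal case is trivial because $r\le1$. Otherwise put $v=\Var(T\mid\delta=1)/\Var(e\mid\delta=1)$. By Lemma \ref{pilot}, $v\lesssim\bar a^2\to0$ w.h.p.

Given $\delta=1$, the standardized residual equals $\sqrt{1-v}\,\varepsilon'+\sqrt v\,T'$, where $T'$ is standardized and independent of $\varepsilon'$. Because $X$ contains an intercept, $T'$ is linear in $X$. Hence $E(|T'|^3\mid\delta=1)\le C$ by (A.1) and (A.2). Taylor expansion gives
\[
E\{g(\sqrt{1-v}\,\varepsilon'+\sqrt v\,T')\mid\delta=1\}-Eg(\varepsilon')
=\tfrac v2E[g''(\varepsilon')-\varepsilon'g'(\varepsilon')]+O(v^{3/2}).
\]
By the choice of $g$, the absolute value of this difference is of order $v$.

The statistics $\bar e$ and $\hat\sigma$ are w.h.p.\ within $Cn^{-1/2}$ of their population values, since the errors have a fourth moment. As $g$ has compact support, $g((e-\mu)/\sigma)$ is Lipschitz in $(\mu,\sigma)$, uniformly in $e$ and $\sigma\ge1/4$. So $H$ is w.h.p.\ within $Cn^{-1/2}$ of the difference above. Finally,
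\[
\|\Delta\|_2\asymp\{E(T^2\mid\delta=1)\}^{1/2}\asymp\sqrt v+|E(T\mid\delta=1)|,
\]
and $\bar e$ estimates $E(T\mid\delta=1)$. Both claims follow from \eqref{equiv}.

\medskip
(c) \emph{Model 3.} Let $\Lambda$ be the second derivative of the error density. It is a signed measure with $|\Lambda|(\mathbb R)\le K$. Two integrations by parts give
\[
\mu(y,b):=ES(y,b)=E\Big[\delta\int\kappa\Big(\frac{t+T-y}{b}\Big)\Lambda(dt)\Big].
\]
Let $\Delta_{-1}$ be $\Delta$ without its intercept. By (A.4)(ii), $T$ falls in an interval of length $2b$ with probability at most $2Kb/\|\Delta_{-1}\|_2$. Also, each point lies within distance $b$ of at most nine grid points. Hence
\begin{equation}\label{mu}
|\mu(y,b)|\,\|\Delta_{-1}\|_2\le2K^2b,\qquad \sum_y|\mu(y,b)|\le9K .
\end{equation}
Since $\Var S(y,b)\lesssim n^{-1}b^{-4}P(|e-y|\le b)$ and $e$ has a bounded density,
\begin{equation}\label{var}
\Var S(y,b)\lesssim\frac1{nb^3},\qquad\sum_y\Var S(y,b)\lesssim\frac1{nb^4}.
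\end{equation}

Call a pair \emph{large} if $|\mu(y,b)|\ge\eta$. By \eqref{mu}, there are at most $9K/\eta$ large pairs at each bandwidth. Let $\mathcal N$ consist of the pairs that have $b\ge n^{-1/5}$ or a large parent. Given the pilot, $\mathcal N$ is not random, and it has boundedly many members at each $b<n^{-1/5}$. By \eqref{var} and Chebyshev's inequality, the event
\[
\mathcal E=\{|S(y,b)-\mu(y,b)|\le\eta\ \text{ for all }(y,b)\in\mathcal N\}
\]
fails with probability at most $Cn^{-1/5}+C/C_3^3$.

On $\mathcal E$, every flagged pair is large. Indeed, by induction from large bandwidths to small, a flagged pair belongs to $\mathcal N$, and then $|\mu|\ge2\eta-\eta$. The first bound in \eqref{mu} now gives $\|\Delta_{-1}\|_2\lesssim\hat b$. This also holds trivially if nothing is flagged. For the intercept,
\[
\pi_0|\Delta_1|\le|E(\delta T)|+C\|\Delta_{-1}\|_2,
\]
and $\PP_2[\delta e]$ is w.h.p.\ within $Cn^{-1/2}\lesssim\hat b$ of $E(\delta T)$. Thus $r\le U$. The same comparison gives $U\lesssim\hat b+\|\Delta\|_2$, which settles the case $\rho=1$.

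Now suppose that the law is in $\cP_3^f(s)$ and $|\Lambda(\{y_0\})|\ge1/K$. Let $y_b$ be a grid point nearest to $y_0$ at bandwidth $b$. If $|T|\le b/4$, the integrand in $\mu(y_b,b)$ equals one at $t=y_0$ and vanishes for $|t-y_0|>2b$. Hence
\[
|\mu(y_b,b)-\Lambda(\{y_0\})E\delta|\le|\Lambda|(\{t:0<|t-y_0|\le2b\})+2K\,P(|T|>b/4).
\]
The first term on the right tends to zero with $b$, and the second is $O(\|\Delta\|_2/b)$. So there is a constant $b_f>0$ such that $|\mu(y_b,b)|\ge4\eta$ whenever $C\|\Delta\|_2\le b\le b_f$.

Let $b_0$ be the smallest bandwidth under consideration that is at least $C\|\Delta\|_2$. Let $b_1$ be the smallest one that is at least $\max(b_0,n^{-1/5})$. By Lemma \ref{pilot}, w.h.p.\ $b_1\le b_f$. On $\mathcal E$, the pair $(y_{b_1},b_1)$ is flagged. For $b_0\le b<b_1$, the pair $(y_b,b)$ has the large parent $(y_{2b},2b)$, so by induction it is flagged as well. Therefore $\hat b\le b_0\lesssim\|\Delta\|_2+n^{-1/3}$.
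\end{proof}

We can now finish the proof of Theorem \ref{upper}. By Lemmas \ref{band} and \ref{cert}, w.h.p.\ $\sup_q|\hat F(q)-F(q)|\le D$ on $\cP_j(\bar s)$. Since $F(q_0)=\tau$, the interval covers $q_0$.

On $\cP_j^f(s)$, Lemmas \ref{pilot} and \ref{cert} give $D\lesssim\ell_n(\rho)\to0$ w.h.p. Every $q\in\mathrm{CI}$ then satisfies $|F(q)-\tau|\le2D$. As $EY^2\le C$, the quantile $q_0$ lies in a fixed compact set. As $f$ is positive and continuous and $Em(X)^2\le C$, we have $F'(q)=Ef(q-m(X))\ge c$ for $|q-q_0|\le1$. Hence $|\mathrm{CI}|\lesssim D$. \qed

\subsection*{Proof of Theorem \ref{lower}}

Suppose that we have a prior on $\cP_j^f(s)$ under which $q_0=q$, and a prior on $\cP_j(\bar s)$ under which $q_0=q'$. Suppose also that the two resulting laws of the sample are within $1/4$ in total variation. Under the first law, an interval as in the definition of $L_j$ contains both $q$ and $q'$ and has length at most $l$, with probability at least $1-3\alpha-1/4>0$. Hence
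\begin{equation}\label{two}
L_j(s,\bar s)\ge|q-q'| .
\end{equation}
We construct such priors by hiding one direction of the covariates.

\begin{lemma}\label{hide}
Let $P_*=N(0,I_d)\otimes Q$ be a law of $(W,V)$. Let $h\ge-1$ satisfy $Eh(Z,v)=0$ for every $v$, and $Eh(Z,V)^2\le\xi$, where $Z\sim N(0,1)$ is independent of $V\sim Q$. For a unit vector $u$, let $P_u$ have density $1+h(u^\top W,V)$ with respect to $P_*$.

Take $k\le d$ disjoint blocks of $B=\lfloor d/k\rfloor$ coordinates. Let $u$ equal $k^{-1/2}$ at one uniformly chosen coordinate of each block, and zero elsewhere. Then
\[
1+\chi^2(E_uP_u^n\,\|\,P_*^n)\le\exp\{(k/B)\exp(n\xi/k)\}.
\]
\end{lemma}

\begin{proof}
Let $u'$ be an independent copy of $u$. The Hermite expansion of $h(\cdot,v)$ has no constant term, so
\[
0\le E_*[h(u^\top W,V)h(u'^\top W,V)]\le\xi\,u^\top u'.
\]
The left side in the lemma is therefore at most $E\exp(n\xi\,u^\top u')$. Since $k\,u^\top u'$ is binomial with parameters $k$ and $1/B$, this equals $[1+\{\exp(n\xi/k)-1\}/B]^k$.
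\end{proof}

In particular, the divergence tends to zero if
\begin{equation}\label{small}
d\asymp p,\qquad p\ge k^{2+\zeta},\qquad n\xi\le c_\zeta\,k\log p,
\end{equation}
where $c_\zeta=\zeta/(4+2\zeta)$.

\medskip
(a) \emph{A family of laws.} Put $\bar\pi=(1+\pi_0)/2$. For small $\theta\ge0$ and $|\gamma|\le1/2$, define $P_{u,\theta,\gamma}$ as follows. Let $P(\delta=1)=\bar\pi$. Given $\delta=1$, let $W$ be standard normal. Given $\delta=0$, let $W$ have density $1+\gamma\sign(u^\top w)$ with respect to the standard normal law. Let $Y=\theta u^\top W+\varepsilon$, with $\varepsilon\sim f$.

The selection probability is at least $\bar\pi/(2-\bar\pi)\ge\pi_0$. The density of $W$ is between $1/2$ and $3/2$ times the normal density, so (A.2) and (A.4)(ii) hold.

The law $Q_\theta$ of $V=(\delta,\delta Y)$ does not depend on $u$ or $\gamma$. Write $P_{*,\theta}=N(0,I_{p-1})\otimes Q_\theta$. The observed data have the form in Lemma \ref{hide}, with
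\[
h=\gamma\sign(z)\quad\text{if }\delta=0,\qquad h=f(y-\theta z)/f_\theta(y)-1\quad\text{if }\delta=1 .
\]
Let $Z'$ be an independent copy of $Z$. Convexity of $\chi^2$ in its second argument and \eqref{smooth} give
\[
Eh^2\le\gamma^2+E\,\chi^2\big(f(\cdot-\theta Z)\,\|\,f(\cdot-\theta Z')\big)\le\gamma^2+C\theta^2 .
\]

(b) \emph{Two alternatives.} Take $k=\min(\bar s,n)$, $\gamma=c_1\bar a$ and $\theta\le c_1\bar a$, with $c_1$ small. Then \eqref{small} holds. So the mixtures over $u$ of $P_{u,\theta,\gamma}^n$ and of $P_{u,\theta,-\gamma}^n$ are both within $o(1)$ of $P_{*,\theta}^n$ in total variation. Both priors are supported on $\cP_j(\bar s)$.

The corresponding distribution functions $F_+$ and $F_-$ of $Y$ do not depend on $u$. Since $f$ is positive and continuous, for $q$ in a compact set
\[
F_-(q)-F_+(q)=(1-\bar\pi)\gamma\,E\{G(q+\theta|Z|)-G(q-\theta|Z|)\}\ge c\gamma\theta .
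\]
Both functions are $K$-Lipschitz, so their $\tau$-quantiles differ by at least $c\gamma\theta/K$. Any given number is at least half that distance from one of them. By \eqref{two}, we obtain
\begin{equation}\label{reduce}
L_j(s,\bar s)\gtrsim\bar a\theta
\end{equation}
whenever some prior on $\cP_j^f(s)$ with constant $q_0$ gives a law within $1/8$ of $P_{*,\theta}^n$.

If $\bar s=\infty$, this step needs no condition on $p$. The first coordinate of $W$ generates, by measurable maps, any number $d$ of independent standard normal variables. Use these in place of $W$ in the tilt and in the regression function. Then apply Lemma \ref{hide} with $k=1$ and $d$ sufficiently large.

\medskip
(c) \emph{Sparse laws close to $P_{*,\theta}^n$.} First take $\theta=c_1a$. The mixture of $P_{u,\theta,0}^n$ with $k=s$ is within $o(1)$ of $P_{*,\theta}^n$, by \eqref{small}. So \eqref{reduce} gives $L_j\gtrsim\bar aa$.

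Next take $\theta=c_1\min(\bar a,n^{-1/\nu})$. The law $P_{*,0}$ has $\beta=0$ and error density $f$. By \eqref{smooth}, the total variation distance between $P_{*,0}^n$ and $P_{*,\theta}^n$ is at most $(Cn\theta^\nu)^{1/2}\le1/8$. So $L_j\gtrsim\bar a\min(\bar a,n^{-1/\nu})$.

Finally, compare $P_{*,0}$ with the law obtained by setting the intercept to $c_1n^{-1/2}$. By \eqref{smooth} and \eqref{two}, $L_j\gtrsim n^{-1/2}$. The sum of the three bounds is at least a constant multiple of $\ell_n(n^{-1/\nu})$, which proves (i).

\medskip
(d) \emph{Normal errors.} Let $f$ be $N(0,\sigma_0^2)$ and take $\theta=c_1\bar a$. In (a) and (b), use errors $N(0,\sigma_0^2-\theta^2)$, which Models 2 and 3 allow. Then $P_{*,\theta}$ is exactly the law with $\beta=0$ and error density $f$. So \eqref{reduce} gives $L_j\gtrsim\bar a^2$. With the last bound in (c), this proves (ii). \qed

\subsection*{Proof of Corollary \ref{cor}}

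The upper and lower bounds match in each case listed. If $\bar a\le n^{-1/4}$, then $\ell_n(n^{-1/4})$ and $\{R(s)R(\bar s)\}^{1/2}$ are both of order $n^{-1/2}$. Otherwise both are of order $\bar a(a+n^{-1/4})$.

For (ii), $\ell_n(n^{-1/\nu})\lesssim n^{-1/2}$ holds exactly when $\bar aa\lesssim n^{-1/2}$ and $\bar a\min(\bar a,n^{-1/\nu})\lesssim n^{-1/2}$. Since $2<\nu\le4$, the second condition is equivalent to $\bar s\log p\lesssim n^{2/\nu}$. The first then reads $s\bar s\log^2p\lesssim n$. \qed

\subsection*{Proof of Theorem \ref{coef}}

(a) \emph{Upper bound.} We use a form of the correction of Javanmard and Montanari (2014). Let $\hat\Sigma=\PP_2[\delta XX^\top]$, and let $\iota$ be the second coordinate vector. Let $\hat v$ minimize $\|\hat\Sigma v-\iota\|_\infty$ subject to $v^\top\hat\Sigma v\le C$, and put
\begin{equation}\label{jm}
\tilde\beta_2=\hat\beta_2+\hat v^\top\PP_2[\delta Xe].
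\end{equation}
By the inequalities of Markov and Bernstein, w.h.p.\ the vector $(E\delta XX^\top)^{-1}\iota$ is feasible and has objective value $O\{(\log p/n)^{1/2}\}$. Now
\[
\tilde\beta_2-\beta_2=(\hat\Sigma\hat v-\iota)^\top\Delta+\hat v^\top\PP_2[\delta X\varepsilon],
\]
and the last term has conditional mean zero and variance $O(1/n)$. By Lemma \ref{pilot} and \eqref{equiv}, w.h.p.
\begin{equation}\label{coefbound}
|\tilde\beta_2-\beta_2|\lesssim n^{-1/2}+\bar a\min(\bar a,r).
\end{equation}
Lemmas \ref{pilot} and \ref{cert} give coverage and length as before.

\medskip
(b) \emph{Lower bound.} Let $\delta=1$ and $X=(1,X_2,W'^\top)^\top$, with $W'$ standard normal. Put $Z=u^\top W'$, let $Z'$ be an independent standard normal variable, and set
\[
X_2=\gamma Z+\sqrt{1-\gamma^2}\,Z',\qquad \tilde Z=\frac{Z-\gamma X_2}{\sqrt{1-\gamma^2}},\qquad Y=\theta\tilde Z+\varepsilon .
\]
The variable $\tilde Z$ is standard normal and independent of $X_2$. So $V=(X_2,Y)$ has law $N(0,1)\otimes f_\theta$ for all $u$ and $\gamma$.

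Lemma \ref{hide} applies with $1+h=\Gamma(z,x_2)f(y-\theta\tilde z)/f_\theta(y)$. Here $\Gamma$ is the ratio of the bivariate normal density with correlation $\gamma$ to the product of its marginals. Under the product law, $E\Gamma^2=(1-\gamma^2)^{-1}$, and $E\Gamma^4\le C$ for small $\gamma$. Integrate first over $y$, and then use convexity, \eqref{smooth} and the Cauchy--Schwarz inequality. This gives $Eh^2\lesssim\gamma^2+\theta^2$.

The coefficient vector has at most $k+1$ nonzero entries, and $\beta_2=-\theta\gamma(1-\gamma^2)^{-1/2}$. Take $k=\bar s-1$ for the alternatives. Steps (b)--(d) of the proof of Theorem \ref{lower} then apply, with a shift of $\beta_2$ in place of the shift of the intercept. \qed

\subsection*{Proof of Theorem \ref{jump}}

(i) Let $\hat\beta$ be a sparsest vector such that $|Y-X^\top\hat\beta|\le1/2$ for all complete cases in the first half. Put $\hat\beta=0$ if there is none. For uniform errors, $P(|\varepsilon+t|>1/2)=\min(|t|,1)$. Hence
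\[
\pi_0r\le P(\delta=1,\ |e|>1/2)\le r .
\]
By \eqref{band1} and Chebyshev's inequality, the band
\[
\hat F\pm C\{n^{-1/2}+\PP_2[\delta I\{|e|>1/2\}]\}
\]
has the required coverage.

If $m$ is linear and $s$-sparse, then $\|\hat\beta\|_0\le s$. The sets $\{\delta=1,\ |y-x^\top b|>1/2\}$ with $\|b\|_0\le s$ cut out at most $N=p^s(Cn)^{2s+2}$ subsets of any $n$ points. By the Vapnik--Chervonenkis bound in Blumer et al.\ (1989), the probability that one of these sets has mass above $t$ and contains none of $n/2$ sample points is at most $2N2^{-nt/4}$. So w.h.p.\ $r\lesssim s\log(pn)/n$, which gives the width.

\medskip
(ii) The bound \eqref{coefbound} uses only the first two moments of the errors, so it suffices to construct $U$. Here $T$ is normal, with variance $v$ say, and $\|\Delta\|_2\asymp\sqrt v+|ET|$. The characteristic function of $e$ has modulus $|\varphi(\omega)|\exp(-v\omega^2/2)$.

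Put $t_n=C(\log n/n)^{1/2}$. By Hoeffding's inequality, w.h.p.\ $\PP_2[\exp(\mathrm i\omega e)]$ is within $t_n$ of its mean at every power of two $\omega\in[1,n]$. Let $\hat\omega$ be the largest such $\omega$ at which its modulus is at least $2t_n$, with $\hat\omega=1$ if there is none. Define
\[
U=C\{(\log n)^{1/2}/\hat\omega+|\PP_2[e]|+n^{-1/2}\}.
\]
If some frequency passes, then $\exp(-v\hat\omega^2/2)\ge t_n\ge n^{-1/2}$, so $v\le\log n/\hat\omega^2$. If none passes, then $U\ge1$. In both cases $r\le U$ w.h.p., which gives coverage.

If $|\varphi(\omega)|\ge c/\omega$, every power of two below $c\min(\|\Delta\|_2^{-1},t_n^{-1})$ passes. By Lemma \ref{pilot}, w.h.p.\ $U\lesssim(\log n)^{1/2}(a+t_n)$. Substituting this in $D$ gives the stated length. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.7pc\itemindent=-1.7pc\itemsep=2pt\parsep=0pt}
\item Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B} {\bf 80}, 597--623.
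\item Belloni, A., Chernozhukov, V., Fern\'andez-Val, I. and Hansen, C. (2017). Program evaluation and causal inference with high-dimensional data. \emph{Econometrica} {\bf 85}, 233--298.
\item Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} {\bf 36}, 929--965.
\item Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. \emph{Bernoulli} {\bf 11}, 309--340.
\item Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} {\bf 45}, 615--646.
\item Cai, T. T. and Guo, Z. (2018). Accuracy assessment for high-dimensional linear regression. \emph{Ann. Statist.} {\bf 46}, 1807--1836.
\item Firpo, S. (2007). Efficient semiparametric estimation of quantile treatment effects. \emph{Econometrica} {\bf 75}, 259--276.
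\item Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.} {\bf 4}, 1476--1526.
\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} {\bf 15}, 2869--2909.
\item Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Ann. Statist.} {\bf 17}, 1001--1008.
\item Liu, L., Wang, X. and Wang, Y. (2023). Root-$n$ consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.
\item Ma, T., Verchand, K. A., Gao, C. and Samworth, R. J. (2026). Adaptive confidence intervals with missing data. arXiv:2609.28336.
\item Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{Proc. 35th International Conference on Machine Learning}.
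\item Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. \emph{Ann. Statist.} {\bf 41}, 2852--2876.
\item Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} {\bf 18}, 375--389.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} {\bf 16}, 285--319.
\item Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. \emph{IEEE Trans. Inform. Theory} {\bf 59}, 3434--3447.
\item Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} {\bf 2}, 583--602.
\item Su, M. and Wang, Q. (2020). A convex programming solution based debiased estimator for quantile with missing response and high-dimensional covariables. arXiv:2012.05677.
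\item Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.
\item Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. \emph{J. Amer. Statist. Assoc.} {\bf 110}, 910--922.
\end{list}

\end{document}
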